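\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalthm}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The Exact Minimax Bias Curve for the Class of All\\ Minimum Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimality results for robust divergences compare the members of a given family. We solve the minimax problem over all criteria that score a candidate density from the data without reference to the other candidates. This class contains every such divergence, with or without smoothing. Under contamination of size $\epsilon$, the smallest achievable worst-case squared Hellinger risk converges to
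\[
1-\inf_{q}\int_0^{1-w}\sqrt{q(s+w)/q(s)}\,ds,\qquad w=\frac{\epsilon}{1-\epsilon}.
\]
Here $q$ is the upper quantile function of $g(X)$ for $X\sim g$, and it ranges over any family closed under geometric means. A rank-weighted likelihood attains this value. For shapes such as the exponential, multivariate normal and multivariate $t$, we construct one smoothing-free criterion that attains it for all $\epsilon<1/2$ simultaneously and is fully efficient at the model. We also show that no criterion has a positive breakdown point uniformly over all densities, and we identify a class of densities on which the $(\phi,\gamma)$-divergence, with the exponent proposed by Roy, Basu, Ghosh and Basu, has the largest uniform breakdown point of all criteria.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the appeal of minimum divergence estimation is that the divergence is chosen once and can then be applied to any model. The available choices include the Hellinger distance and other disparities \citep{beran,lindsay}, the density power divergence \citep{basu}, the $(\phi,\gamma)$-divergences \citep{jones} and the H\"older scores \citep{kanamori}. New proposals are usually judged against earlier ones. Such comparisons do not say how robust a minimum divergence estimator can be, or how much efficiency the most robust one must give up.

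The classical way to answer such questions is to solve a minimax problem. \citet{huber} showed that the median has minimax bias for location. \citet{myz} and \citet{yz} found the minimax bias of regression M-estimators and then of all residual admissible estimators. Their work is the closest precedent for ours, since it determines the exact limit of a whole method of estimation. Bias bounds that apply to arbitrary estimators are given by \citet{donoho} and \citet{he}.

\citet{roy} recently brought the minimax approach to the selection of a divergence. They work within the generalized alpha-beta (GAB) family, fix its two indices, and minimize a worst-case variance under a breakdown constraint. This leads them to a $(\phi,\gamma)$-divergence whose exponent does not depend on the model, and they suggest that a universal principle is at work. They leave open the optimization over the two indices. Behind this lies a larger question: could a divergence outside the family, or a better way of estimating it from data, do better?

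We study this question with no restriction on the form of the divergence. We use only one property of minimum divergence estimators: they rank the candidate densities, and the ranking of two candidates does not depend on which others belong to the model. The resulting minimax problem has an explicit solution. It depends on a density $g$ only through its \emph{profile} $q$, the upper quantile function of $g(X)$ for $X\sim g$.

\begin{informalthm}
Let the data come from $(1-\epsilon)G+\epsilon K$, where $K$ is arbitrary and the density $g$ of $G$ belongs to the model. Put $w=\epsilon/(1-\epsilon)$ and
\begin{equation}\label{eq:A}
A_q(w)=\int_0^{1-w}\sqrt{\frac{q(s+w)}{q(s)}}\,ds .
\end{equation}
\begin{enumerate}
\item If the profile of $g$ ranges over a family $\Qcal$ closed under geometric means, the minimax squared Hellinger risk over all minimum divergence estimators tends to $1-\inf_{q\in\Qcal}A_q(w)$. A rank-weighted likelihood attains it.
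\item If the profile is known up to scale and satisfies a concavity condition, one criterion attains $1-A_q(w)$ at every $\epsilon<1/2$. At a regular uncontaminated model it returns the maximum likelihood estimator with probability tending to one.
\item On the class $\{g:\int g^{1+\alpha}\ge\kappa\sup g^\alpha\}$, the largest possible uniform breakdown point is $\kappa/(1+\kappa)$. The $(\phi,\gamma)$-divergence attains it with the exponent of \citet{roy}.
\end{enumerate}
\end{informalthm}

Estimators built from pairwise comparisons \citep{yatracos,devroye,baraud} fall outside our class, because their objective depends on the model. On a finite model, such an estimator has risk at most $w+o(1)$. In contrast, $1-A_q(w)>w$ unless $g$ is uniform on its support. Failures of particular criteria, such as likelihood and least squares, have long motivated pairwise methods. Our result gives the exact cost of using any criterion of the same kind.

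Several of our tools come from elsewhere. The lower bound resembles Condorcet's paradox. Like the quantitative Arrow theorem of \citet{mossel}, it uses reverse hypercontractivity \citep{mos}. Likelihoods weighted by rank were proposed by \citet{hadi} and \citet{vandev}; our contribution is the choice of weights and its optimality. To combine contamination levels we use total positivity \citep{karlin} and the potential construction of \citet{rockafellar}. The idea of returning the efficient estimator whenever a robust fit permits it appears in \citet{chakraborty} and \citet{maronna}.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} shows that it is attained. Section~\ref{sec:bp} treats breakdown points and Section~\ref{sec:eff} treats efficiency. Section~\ref{sec:ex} evaluates the formula in examples. The proofs are in the appendix.

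\textbf{Notation.} Densities are finite, nonnegative Borel functions on $\R^d$ that integrate to one against Lebesgue measure $\mu$. The affinity is $\rho(f,g)=\int\sqrt{fg}$, and $h^2=1-\rho$ is the squared Hellinger distance. The sample $X=(X_1,\dots,X_n)$ is i.i.d.\ from $Q=(1-\epsilon)G+\epsilon K$ and has empirical measure $Q_n$. We write $w=\epsilon/(1-\epsilon)$ throughout, and use the convention $0\log0=0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Class of All Minimum Divergence Estimators}

A \emph{criterion} is any function $H_n(f;x)\in[-\infty,\infty]$ of a density $f$ and a sample $x\in(\R^d)^n$ that is measurable in $x$. Given a model $\Fcal$, the estimator minimizes $H_n(\cdot\,;X)$ over $\Fcal$. This covers all GAB objectives, including their kernel-smoothed versions. It also covers scoring rules, trimmed likelihoods, and Kolmogorov, Wasserstein and kernel distances. Tuning constants may depend on the data in any way.

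Some bound on the size of the model is needed for sampling error to vanish. Fix integers $V_n\ge1$ with $V_n\to\infty$ and $V_n/n\to0$. Call a model \emph{admissible} if it is finite and its level sets $\{f>t\}$ have Vapnik--Chervonenkis (VC) dimension at most $V_n$. Every model with at most $V_n$ members is admissible, since the level sets of one density are nested. For a class $\Ccal$ of densities, define
\[
R_n(H;\Ccal,\epsilon)=\sup_{\Fcal\subset\Ccal\text{ admissible}}\ \sup_{g\in\Fcal}\ \sup_K\ \E\,h^2(\hat f,g),
\qquad
R_n(\Ccal,\epsilon)=\inf_{H}R_n(H;\Ccal,\epsilon),
\]
where $\hat f$ is a minimizer farthest from $g$.

Our upper bounds hold for arbitrary models, finite or not, on the event
\[
\Ecal(\delta)=\Big\{\sup_{f\in\Fcal,\,t\ge0}|Q_n(f>t)-Q(f>t)|\le\delta\Big\}.
\]
For a suitably measurable class of VC dimension $V$, this supremum has expectation at most $C\sqrt{V/n}$, with $C$ universal \citep[Chapters 3--4]{devroye}. We set $\delta_n=(V_n/n)^{1/3}$. Then $\prob(\Ecal(\delta_n))\to1$ uniformly over admissible models. The same holds for the usual parametric families.

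\subsection{Profiles}

For a density $f$ and a probability measure $P$, let
\[
f_P(v)=\inf\{t\ge0:P(f>t)\le v\},\qquad v>0 .
\]
If $f_{(1)}\ge\dots\ge f_{(n)}$ are the ordered values $f(X_i)$, then $f_{Q_n}(v)=f_{(i)}$ for $(i-1)/n\le v<i/n$.

The \emph{profile} of $g$ is $q_g=g_G$. It is positive, finite, nonincreasing and right-continuous on $(0,1)$, and zero on $[1,\infty)$. For Borel $B\subset(0,\infty)$,
\begin{equation}\label{eq:vol}
\mu(g\in B)=\int_0^1\frac{\one\{q_g(s)\in B\}}{q_g(s)}\,ds .
\end{equation}
Thus two densities have the same profile exactly when they are equimeasurable, and every function with the listed properties is a profile.

Let $\Scal(q)$ be the set of densities whose profile is a constant multiple of $q$. It is closed under affine transformations of the sample space. If $\Gamma_k$ is the gamma distribution function with shape $k$, put
\[
q^{(k)}=\exp(-\Gamma_k^{-1}).
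\]
All $d$-variate normal densities belong to $\Scal(q^{(d/2)})$, and all univariate exponential and Laplace densities belong to $\Scal(q^{(1)})$.

\begin{lemma}\label{lem:quant}
On $\Ecal(\delta)$, for $f,g\in\Fcal$, $s\in(0,1)$ and $v>0$,
\begin{equation}\label{eq:quant}
f_{Q_n}\big(\epsilon+\delta+(1-\epsilon)s\big)\le f_G(s),
\qquad
g_{Q_n}(v)\ge q_g\Big(\frac{v+\delta}{1-\epsilon}\Big).
\end{equation}
Moreover, any two densities satisfy
\begin{equation}\label{eq:HL}
\rho(f,g)\ge\int_0^1\sqrt{f_G(s)/q_g(s)}\,ds .
\end{equation}
\end{lemma}

\section{A Lower Bound for Every Criterion}\label{sec:lower}

An example in the plane explains the formula \eqref{eq:A}. For $v\in(0,1)$ put $a(v)=q(v/(1-\epsilon))$ and
\[
f_0(v,y)=a(v)\,\one\{0<(1-\epsilon)a(v)y<1\},\qquad f_1(v,y)=f_0(v+\epsilon \bmod 1,\ y).
\]
Both densities have profile $q$, and $\rho(f_0,f_1)=A_q(w)$. Contaminate $f_0$ by the normalized restriction of $f_1$ to $\{v>1-\epsilon\}$. The first coordinate $v$ of an observation is then uniform, and the two densities take the values $a(v)$ and $a(v+\epsilon\bmod1)$ there. These values have the same distribution, so the two candidates appear to fit equally well.

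The next theorem extends this obstruction to criteria that also use the positions of the observations. It holds at every sample size and with probability close to one.

\begin{theorem}\label{thm:lower}
Fix a profile $q$, $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$. There is an integer $M=M(q,\epsilon,\eta)$ with the following property. Let $\Ccal$ be any class of densities whose $L^1$ closure contains every density with profile $q$. For every $n$ and every criterion $H_n$, there are $f_0,\dots,f_M\in\Ccal$ and an absolutely continuous $K$ such that, with $g=f_0$,
\[
\max_{1\le j\le M}\rho(f_j,g)\le A_q(w)+\eta
\qquad\text{and}\qquad
\prob\Big(\min_{1\le j\le M}H_n(f_j;X)\le H_n(g;X)\Big)\ge1-\eta .
\]
Consequently $\liminf_nR_n(\Ccal,\epsilon)\ge1-A_q(w)$.
\end{theorem}

The criterion may be designed with knowledge of $q$ and $\epsilon$. The class $\Ccal$ may consist of the densities with profile exactly $q$, or of smooth densities, or of finite normal mixtures.

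\begin{remark}
Our convention on ties is not the source of the bound. The proof conditions on the data and then uses only the order that $H_n$ induces on a countable set of densities. It is unchanged if ties are broken by a second criterion or by independent random priorities.
\end{remark}

Call a criterion \emph{invariant} if $H_n(f\circ\sigma;x_1,\dots,x_n)=H_n(f;\sigma x_1,\dots,\sigma x_n)$ for every measure-preserving Borel bijection $\sigma$ of $\R^d$. The smoothing-free GAB objectives are invariant, as are all criteria constructed below. For such criteria the true density can be prescribed.

\begin{corollary}\label{cor:inv}
If $H_n$ is invariant, then for any given density $g$ with profile $q$, the two inequalities of Theorem~\ref{thm:lower} hold for some $K$ and some densities $f_1,\dots,f_M$ with profile $q$.
\end{corollary}

\begin{remark}\label{rem:tests}
The bound is a property of the method, and other estimators avoid it. In a finite model, select any $f$ such that $Q_n(B)\ge(1-\epsilon)\int_Bf-\delta$ for all sets $B=\{f_i>f_j\}$. If $|Q_n-Q|\le\delta$ on these sets, then $g$ qualifies. Taking $B=\{f>g\}$ shows that the selected $f$ has $h^2(f,g)\le\int_B(f-g)\le(\epsilon+2\delta)/(1-\epsilon)$.
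\end{remark}

\begin{remark}
For criteria that use smoothing, the least favorable densities depend on $n$ and vary on a fine scale. Theorem~\ref{thm:lower} is therefore compatible with the robustness of minimum Hellinger distance estimation at a fixed smooth model \citep{beran}. It shows that such guarantees cannot be uniform without a quantitative assumption such as a smoothness bound.
\end{remark}

\section{Optimality of the Rank-Weighted Likelihood}\label{sec:upper}

Call a nonempty family $\Qcal$ of profiles \emph{geometrically convex} if $q_0^{1-t}q_1^t\in\Qcal$ whenever $q_0,q_1\in\Qcal$ and $0<t<1$. A single profile is an example. So are the families defined by an upper bound on $\operatorname{Var}(\log g(X))$, or on the ratio of two quantiles of $g(X)$. Write $A_\Qcal=\inf_{q\in\Qcal}A_q$ and $\Scal(\Qcal)=\bigcup_{q\in\Qcal}\Scal(q)$.

Fix $\epsilon\in(0,1/2)$ and $\delta>0$ such that $w'=(\epsilon+2\delta)/(1-\epsilon)<1$, and put
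\[
b_q(s)=\sqrt{q(s+w')/q(s)},\qquad0<s<1-w'.
\]

\begin{proposition}\label{prop:weights}
If $\Qcal$ is geometrically convex, there is a measurable $b:(0,1-w')\to[0,1]$ such that
\[
\int b=A_\Qcal(w')\qquad\text{and}\qquad\int_{\{b>0\}}b\log(b_q/b)\ge0\quad\text{for all }q\in\Qcal .
\]
If $q^*$ minimizes $A_q(w')$ over $\Qcal$, one may take $b=b_{q^*}$.
\end{proposition}

Using this function, define
\begin{equation}\label{eq:rwl}
H_n^b(f;X)=-\int_0^{1-w'}b(s)\log f_{Q_n}\big(\epsilon+\delta+(1-\epsilon)s\big)\,ds=-\sum_{i=1}^nc_i\log f_{(i)} .
\end{equation}
The weights $c_i\ge0$ are nonrandom. Evaluating the criterion requires only sorting the $n$ likelihood values.

\begin{theorem}\label{thm:upper}
Let $\Qcal$ be geometrically convex, let $g\in\Scal(\Qcal)$, and let $\Fcal$ be any model containing $g$. On $\Ecal(\delta)$, every $f\in\Fcal$ with $H_n^b(f;X)\le H_n^b(g;X)$ satisfies
\[
h^2(f,g)\le1-A_\Qcal(w)+2\delta/\epsilon .
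\]
Consequently, for every $\epsilon\in(0,1/2)$,
\[
\lim_{n\to\infty}R_n(\Scal(\Qcal),\epsilon)=1-\inf_{q\in\Qcal}\int_0^{1-w}\sqrt{\frac{q(s+w)}{q(s)}}\,ds ,
\]
and the criterion \eqref{eq:rwl} with $\delta=\delta_n$ attains the limit.
\end{theorem}

The first assertion puts no shape restriction on the other members of the model. The next result gives weights that need no knowledge of the profile beyond log-concavity.

\begin{corollary}\label{cor:lc}
Let $\mathcal L_d$ be the class of densities equimeasurable with a log-concave density on $\R^d$. Then $R_n(\mathcal L_d,\epsilon)\to1-A_{q^{(d)}}(w)$ for every $\epsilon\in(0,1/2)$. The limit is attained by \eqref{eq:rwl} with $\delta=\delta_n$ and
\[
b(s)=\exp\big\{-\tfrac12\big[\Gamma_d^{-1}(s+w')-\Gamma_d^{-1}(s)\big]\big\}.
\]
\end{corollary}

By Corollary~\ref{cor:inv}, no invariant criterion improves on this value even when the true density is the product of $d$ standard exponential densities. The competing densities in that lower bound need not be log-concave.

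\section{Uniform Breakdown Point Analysis}\label{sec:bp}

The asymptotic breakdown point is usually computed with the model held fixed. A guarantee meant to be independent of the model should also keep the estimate away from singularity uniformly over models. We therefore define the \emph{uniform breakdown point} of a sequence of criteria on $\Ccal$ as
\[
\epsilon_u(H;\Ccal)=\sup\big\{\epsilon\in(0,1/2):\limsup_nR_n(H;\Ccal,\epsilon)<1\big\},\qquad\sup\emptyset=0 .
\]
For $q(s)=e^{-Ls}$ we have $A_q(w)\le e^{-Lw/2}$. Letting $L\to\infty$ in Theorem~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:zero}
On any class that is $L^1$-dense in the set of all densities, every sequence of criteria has uniform breakdown point zero.
\end{corollary}

The densities must therefore be restricted. For $\alpha>0$ and $\kappa\in(0,1]$, let
\[
\mathcal P_{\alpha,\kappa}=\Big\{f:\ \sup f<\infty,\ \int f^{1+\alpha}\ge\kappa\sup f^\alpha\Big\}.
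\]
For $\phi>0$, the $(\phi,\gamma)$-divergence of \citet{jones}, with $\gamma=\alpha$, gives the criterion
\[
H_n^{\alpha,\phi}(f;X)=\frac1{1+\alpha}\Big(\int f^{1+\alpha}\Big)^\phi-\frac1\alpha\Big(\frac1n\sum_{i=1}^nf^\alpha(X_i)\Big)^\phi .
\]

\begin{theorem}\label{thm:bp}
Let $\epsilon^*=\kappa/(1+\kappa)$. Every sequence of criteria satisfies $\epsilon_u(H;\mathcal P_{\alpha,\kappa})\le\epsilon^*$. Equality holds for $H^{\alpha,\phi^*}$, where
\[
\phi^*=-\frac{\log(1+1/\alpha)}{\log(1-\epsilon^*)} .
\]
\end{theorem}

This is the exponent in Theorem~1 of \citet{roy} for the smoothing-free case $\beta=1$. They obtained it from a variance problem inside the GAB family. Theorem~\ref{thm:bp}, whose proof is independent of theirs, gives it an optimality property among all minimum divergence estimators.

\section{Simultaneous Optimality of Efficiency and Robustness}\label{sec:eff}

The criterion \eqref{eq:rwl} is tuned to one value of $\epsilon$, and it need not be consistent when there is no contamination. We now remove both defects for profiles that satisfy the following condition.

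\begin{enumerate}
\item[(B)] The functions $x\mapsto\log q(e^x)$ and $x\mapsto-\log q(1-e^x)$ are concave on $(-\infty,0)$.
\end{enumerate}

Since $-\log q$ is the quantile function of $-\log g(X)$, condition (B) holds if that variable is constant or has a log-concave density. This covers the uniform, exponential and Laplace distributions, and the normal and $t$ distributions in every dimension $d\ge2$. It excludes the univariate normal, for which Theorem~\ref{thm:upper} still gives the optimum at each fixed $\epsilon$.

\subsection{One Divergence for All Contamination Levels}

For $a\in[0,1/2]$, $b\in[0,1/2)$ and $t\ge0$, define
\[
J_t(a,b)=\int_0^1\bigg\{q\Big(\frac{a+t+(1-a)s}{1-b}\Big)\Big/q(s)\bigg\}^{1/2}ds,\qquad J=J_0 .
\]
Then $0<J\le1$ and $J(\epsilon,\epsilon)=A_q(w)$.

\begin{proposition}\label{prop:lambda}
Under (B), there is a function $\lambda:[0,1/2)\to(0,\infty)$ with $\lambda(0)=1$ such that
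\begin{equation}\label{eq:lambda}
\lambda(a)J(a,b)\ge\lambda(b)J(b,b)\qquad\text{for all }a,b\in[0,1/2).
\end{equation}
\end{proposition}

For a probability measure $P$, put
\[
W_\delta(f,P)=\inf_{0\le a<1/2}\lambda(a)\int_0^1\sqrt{\frac{f_P(a+\delta+(1-a)s)}{q(s)}}\,ds .
\]
The integral is a Hellinger affinity in which the true density at an observation is replaced by the value that $q$ assigns to its rank. For $g\in\Scal(q)$, \eqref{eq:HL} and \eqref{eq:lambda} give
\[
2\log\frac{W_0(g,G)}{W_0(f,G)}\ge-2\log\rho(f,g),
\]
and the left side vanishes at $f=g$. It is thus a divergence, and it can be estimated without smoothing.

\subsection{Attaining Full Efficiency}

The integrand of $J_t(a,b)$ is at most one, and $q$ has countably many discontinuities. By dominated convergence, $J_t(a,b)$ is jointly continuous in $(t,a)$. Hence, for each $b<1/2$,
\[
\omega_b(t):=\min_{0\le a\le1/2}J_t(a,b)/J(a,b)\longrightarrow1\qquad\text{as }t\downarrow0 .
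\]
For $n$ so large that $3\delta_n<1/2$, put $r_n=n^{-1/5}-2\log\omega_0(3\delta_n)$, which tends to zero. Let
\[
T_n(f)=2\log W_{\delta_n}(f,Q_n),\qquad\ell_n(f)=\frac1n\sum_{i=1}^n\log f(X_i)-\int_0^1\log q .
\]
Our criterion is the log-likelihood, clipped to a shrinking band around $T_n$:
\begin{equation}\label{eq:star}
H_n^*(f;X)=-\operatorname{median}\{T_n(f)-r_n,\ \ell_n(f),\ T_n(f)+r_n\}.
\end{equation}
It does not involve $\epsilon$.

\begin{theorem}\label{thm:eff}
Let $q$ satisfy (B), let $g\in\Scal(q)$, and let $\Fcal$ be any model containing $g$.
\begin{enumerate}
\item For every $\epsilon\in[0,1/2)$, on $\Ecal(\delta_n)$, each $f\in\Fcal$ with $H_n^*(f;X)\le H_n^*(g;X)$ satisfies
\[
\rho(f,g)\ge e^{-r_n}\,\omega_\epsilon(2\delta_n)\,A_q(w).
\]
Hence $R_n(H^*;\Scal(q),\epsilon)$ tends to the minimax value $1-A_q(w)$ for every $\epsilon\in[0,1/2)$.
\item Let $\epsilon=0$ and $\prob(\Ecal(\delta_n))\to1$. Suppose that a maximum likelihood estimator $\tilde f\in\Fcal$ satisfies $h^2(\tilde f,g)=O_\prob(1/n)$ and $\sum_i\log(\tilde f/g)(X_i)=O_\prob(1)$. Then, with probability tending to one, $\tilde f$ minimizes $H_n^*$ and every minimizer of $H_n^*$ maximizes the likelihood.
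\end{enumerate}
\end{theorem}

The assumptions of the second part hold in regular parametric models, where the estimator inherits the asymptotic efficiency of maximum likelihood. For these shapes the first-order Pareto frontier between efficiency and worst-case bias is therefore a single point.

\section{Illustrations}\label{sec:ex}

The exponential, Laplace and bivariate normal families share the profile $q^{(1)}(s)=1-s$, up to scale. Direct integration gives
\[
A_{q^{(1)}}(w)=\sqrt{1-w}-w\operatorname{artanh}\sqrt{1-w}.
\]
The minimax risk is asymptotic to $\frac12\epsilon\log(1/\epsilon)$ as $\epsilon\downarrow0$. Table~\ref{tab} compares it with the bound in Remark~\ref{rem:tests}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\epsilon$&0.01&0.05&0.10&0.25&0.40\\
\midrule
Best minimum divergence estimator&0.035&0.140&0.253&0.566&0.862\\
Pairwise comparisons (upper bound)&0.010&0.053&0.111&0.333&0.667\\
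\bottomrule
\end{tabular}
\caption{Limiting worst-case squared Hellinger risk for the profile $q(s)=1-s$.}\label{tab}
\end{table}

The gap widens with the dimension. If $k\to\infty$ and $\epsilon\sqrt k\to c\in[0,\infty)$, the local limit theorem for the gamma distribution and dominated convergence give
\[
A_{q^{(k)}}(w)\longrightarrow\int_\R\varphi(z)\exp\Big(-\frac{c}{2\varphi(z)}\Big)\,dz ,
\]
where $\varphi$ is the standard normal density. Taking $k=d/2$ gives the exact transition for the $d$-variate normal shape. The minimax risk rises from zero to one over contamination levels of order $d^{-1/2}$.

\section{Conclusion}

The worst-case bias of minimum divergence estimation has an explicit limit, determined by how widely the values of the true density are spread. Smoothing cannot improve on it uniformly, and sorting the likelihood values is enough to reach it. Under (B) it is reached at all contamination levels at once, with no first-order loss of efficiency. We do not know whether this last statement holds when the shape is unknown, for instance over the whole class $\mathcal L_d$.

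\appendix

\section{Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem:quant}}

On $\Ecal(\delta)$, for all $t\ge0$,
\[
Q_n(f>t)\le(1-\epsilon)G(f>t)+\epsilon+\delta,\qquad G(g>t)\le\frac{Q_n(g>t)+\delta}{1-\epsilon}.
\]
Taking generalized inverses gives \eqref{eq:quant}. Next, $\rho(f,g)=\E_G[f^{1/2}g^{-1/2}]$. By the Hardy--Littlewood rearrangement inequality, the expected product of two nonnegative variables with given laws is smallest when they are oppositely ordered. This gives \eqref{eq:HL}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need a form of the reverse hypercontractive inequality of \citet[Corollary 1.11]{mos}. We include a proof because our spaces are infinite and our kernels are not reversible.

\begin{lemma}\label{lem:rh}
Let $0<p<1$. For $c=1,\dots,N$, let $U_c$ be a Markov kernel with invariant probability $\Pi_c$ such that $U_c(s,\cdot)\ge p\,\Pi_c$ for all $s$. Let $U$ and $\Pi$ be the products. Then, for bounded measurable $F\ge0$,
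\begin{equation}\label{eq:rh}
\int\log(UF)\,d\Pi\ge\frac1p\log\int F^p\,d\Pi .
\end{equation}
In particular, if $\theta\in(0,1)$ and $\Pi(B)\ge\theta$, then $\Pi\{U\one_B<\theta^{1/(p\theta)}\}\le\theta$.
\end{lemma}

\begin{proof}
For $x\ge0$ and $y=p+(1-p)x$, we claim that
\begin{equation}\label{eq:elem}
\log y\ge(x^p-1)/p-p(x-1).
\end{equation}
The difference of the two sides vanishes at $x=1$ and has derivative $(1-p)/y+p-x^{p-1}$. For $0<x<1$, the inequality $x^{1-p}\le y$ bounds this derivative above by $p(1-1/y)\le0$. For $x>1$, it is at least $(1-p)/x+p-x^{p-1}\ge0$, by the arithmetic--geometric mean inequality. This proves \eqref{eq:elem}.

Let $N=1$. We may assume $\int F\,d\Pi=1$. Write $U=p\Pi+(1-p)U'$, where $U'$ is a Markov kernel preserving $\Pi$. Jensen's inequality and \eqref{eq:elem} give
\[
\int\log(UF)\,d\Pi\ge\int\log\big(p+(1-p)F\big)\,d\Pi\ge\frac{\int F^p\,d\Pi-1}p\ge\frac1p\log\int F^p\,d\Pi .
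\]
For $N>1$, let $\tilde U$ and $\tilde\Pi$ be the products over $c\ge2$, and let $\|\cdot\|$ be the $L^p(\Pi_1)$ functional in the first variable. This functional is concave on nonnegative functions. The case $N=1$ and the reverse Minkowski inequality give
\[
\int\log(UF)\,d\Pi\ge\int\log\|\tilde UF\|\,d\tilde\Pi\ge\int\log\big(\tilde U\|F\|\big)\,d\tilde\Pi ,
\]
and \eqref{eq:rh} follows by induction. For the last assertion, $-\log U\one_B$ is nonnegative with mean at most $p^{-1}\log(1/\theta)$. Apply Markov's inequality.
\end{proof}

We now construct a random model in which, given the data, the true density and each competitor have nearly the same distribution.

\medskip\noindent\textbf{Step 1: Two stationary kernels.}
Choose $\tau,\zeta>0$ with $2\tau+2\zeta<\eta$ and $m:=1-2\tau>w$. Put $I=[\tau,1-\tau)$ and $S=I\cup\{\partial\}$, where $\partial$ is an extra label with $q(\partial)=0$. Define finite measures on $S$ by
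\[
\pi(ds)=ds\ \text{ on }I,\quad\pi\{\partial\}=w;\qquad\nu(ds)=\frac{ds}{q(s)}\ \text{ on }I,\quad\nu\{\partial\}=2\nu(I).
\]
The measure $\pi$ will describe the data, and $\nu$ will describe volume. Write $|\pi|,|\nu|$ for their masses and $\bar\pi,\bar\nu$ for their normalizations.

The following three Markov kernels preserve $\pi$.
\begin{itemize}
\item $P_0$ sends $s\in I$ to $s+w$ if $s+w\in I$, and to $\partial$ otherwise. It sends $\partial$ to a uniform point of $[\tau,\tau+w)$.
\item $P_1$ sends $s\in I$ to $\partial$ with probability $w/m$, and fixes it otherwise. It sends $\partial$ to a uniform point of $I$.
\item $P_2(s,\cdot)=\bar\pi$.
\end{itemize}
Let $R=q(\tau)/q(1-\tau)$ and $\zeta'=\zeta w/(2R)$, and put $P=(1-\zeta-\zeta')P_0+\zeta P_1+\zeta'P_2$.

Consider the measure $\nu_1=\int_I\nu(ds)P(s,\cdot)$, restricted to $I$. Since $q$ is nonincreasing, the kernels $P_0,P_1,P_2$ contribute at most $\nu$, $(1-w/m)\nu$ and $R\nu$, respectively. Hence
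\[
\nu_1\le(1-\zeta w+\zeta'R)\,\nu=(1-\zeta w/2)\,\nu\qquad\text{on }I .
\]
Define a second kernel $T$ by $T(s,\cdot)=P(s,\cdot)$ for $s\in I$. Let $T(\partial,\cdot)$ equal $(\nu-\nu_1)/\nu\{\partial\}$ on $I$, and put its remaining mass, which is at least $1/2$, at $\partial$. Then $\nu T=\nu$ on $I$, and so on $S$ by comparing total masses.

The measures $\bar\pi$ and $\bar\nu$ have bounded densities with respect to each other. It follows that for some $p\in(0,1)$, depending only on $q,\epsilon,\eta$,
\begin{equation}\label{eq:minor}
P(s,\cdot)\ge p\bar\pi,\qquad T(s,\cdot)\ge p\bar\nu\qquad\text{for all }s\in S .
\end{equation}
We also have
\begin{equation}\label{eq:aff}
a_0:=2\tau+\iint\sqrt{q(s)q(t)}\,\nu(ds)T(s,dt)\le2\tau+A_q(w)+\zeta+\zeta'\sqrt R<A_q(w)+\eta .
\end{equation}
Put $\theta=\eta/4$, and choose $M$ so that $(1-\theta^{1/(p\theta)})^M\le\theta$. This choice does not depend on $n$, $H_n$ or $\Ccal$.

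\medskip\noindent\textbf{Step 2: A random model.}
On $S^{M+1}$, define the probability measures
\[
\Lambda=\bar\nu(ds_0)\prod_{j=1}^MT(s_0,ds_j),\qquad\Lambda'=\bar\pi(ds_0)\prod_{j=1}^MP(s_0,ds_j).
\]
By \eqref{eq:minor} and $P(\partial,\cdot)\le\pi/w$, the density $D=d\Lambda'/d\Lambda$ exists and is bounded. When $s_0\in I$, it equals $q(s_0)|\nu|/|\pi|$.

Take a cube $E$ of volume $|\nu|$, and split it into $N$ cells $E_1,\dots,E_N$ of equal volume. Fix a function $f_\circ\ge0$ that vanishes on $E$ and whose positive values are distributed as in \eqref{eq:vol}, with profile $q$ and with the integral restricted to $(0,1)\setminus I$. Then $\int f_\circ=2\tau$.

Draw $\xi_c=(\xi_{c0},\dots,\xi_{cM})$ independently from $\Lambda$ for $c=1,\dots,N$. Put
\[
\Xi_j=(\xi_{cj})_{c\le N},\qquad u_j=f_\circ+\sum_cq(\xi_{cj})\one_{E_c},\qquad0\le j\le M .
\]
All limits below are taken as $N\to\infty$, with $n$ fixed.

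The coordinates of $\Xi_j$ are i.i.d.\ with law $\bar\nu$. So the empirical quantile function of the bounded values $q(\xi_{cj})$ converges in $L^1$, in probability, to the quantile function of $q$ under $\bar\nu$. Order the cells by the values of $u_j$, and lay the limiting quantile function along them. By \eqref{eq:vol}, this function together with $f_\circ$ is a density with profile $q$. Therefore $\operatorname{dist}_{L^1}(u_j,\Ccal)\to0$ in probability.

Fix a sequence in $\Ccal$ that is $L^1$-dense in $\Ccal$. Let $f_j$ be its first member at distance less than $\operatorname{dist}_{L^1}(u_j,\Ccal)+1/N$ from $u_j$. Then $f_j=\Phi(\Xi_j)$, where $\Phi$ is measurable, takes countably many values, and is the same for all $j$. We have $\|f_j-u_j\|_1\to0$ in probability, and the law of large numbers gives
\begin{equation}\label{eq:lln}
\rho(f_j,f_0)\to a_0\quad\text{in probability},\qquad1\le j\le M .
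\end{equation}

\medskip\noindent\textbf{Step 3: The contamination.}
Put
\[
z=(1-\epsilon)\Big[f_\circ+\frac{|\pi|}{|\nu|}\sum_cD(\xi_c)\one_{E_c}\Big],\qquad
\bar z=(1-\epsilon)\Big[f_\circ+\frac{|\pi|}{|\nu|}\one_E\Big].
\]
The function $\bar z$ is a nonrandom density, because $(1-\epsilon)(2\tau+m+w)=1$. By the formula for $D$, we have $z=(1-\epsilon)u_0+k$, where $k\ge0$ is the restriction of $z$ to the cells with $\xi_{c0}=\partial$. The law of large numbers gives $\int k\to(1-\epsilon)w=\epsilon$ in probability.

Let $K$ have density $k/\int k$, or a fixed density if $\int k=0$. Let $\mathbf P$ be the joint law of $(\xi,X)$ when, given $\xi$, the sample is i.i.d.\ from $(1-\epsilon)G+\epsilon K$ with $g=f_0$. The density of this mixture differs from $z$ by $o_\prob(1)$ in $L^1$, and $\|z\|_1$ is bounded. Thus $\mathbf P$ is within $o(1)$, in total variation, of the measure
\[
\Lambda^{\otimes N}(d\xi)\prod_{i=1}^nz(x_i)\,dx_i .
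\]
The set where two observations share a cell has mass $O(1/N)$ under this measure and under $\bar z^{\otimes n}$. Outside that set,
\[
\prod_iz(x_i)=\prod_i\bar z(x_i)\prod_{c\text{ occupied}}D(\xi_c).
\]
So $\mathbf P$ is within $o(1)$ of the following probability law $\mathbf P'$. First draw $X$ from $\bar z^{\otimes n}$. Then draw the $\xi_c$ independently, from $\Lambda'$ if $E_c$ contains an observation and from $\Lambda$ otherwise.

\medskip\noindent\textbf{Step 4: The true density is rarely ranked first.}
Work under $\mathbf P'$ and condition on $X=x$. Set $(\Pi_c,U_c)=(\bar\pi,P)$ for occupied cells and $(\Pi_c,U_c)=(\bar\nu,T)$ for the others. Then $\Xi_0$ has the product law $\Pi$. Given $\Xi_0$, the vectors $\Xi_1,\dots,\Xi_M$ are i.i.d.\ with law $U(\Xi_0,\cdot)$. By \eqref{eq:minor}, Lemma~\ref{lem:rh} applies.

Let $Y=H_n(\Phi(\cdot);x)$. Choose $y\in[-\infty,\infty]$ with $\Pi(Y<y)\le\theta\le\Pi(Y\le y)$, and put $B=\{Y\le y\}$. With probability at least $1-2\theta$, both $Y(\Xi_0)\ge y$ and $U\one_B(\Xi_0)\ge\theta^{1/(p\theta)}$ hold. In that case some $\Xi_j$ with $j\ge1$ lies in $B$ with conditional probability at least $1-\theta$, by the choice of $M$. Hence
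\[
\mathbf P'\Big(\min_{j\ge1}H_n(f_j;X)\le H_n(f_0;X)\Big)\ge1-3\theta .
\]
By Step~3, \eqref{eq:aff} and \eqref{eq:lln}, for large $N$ this event and the required affinity bounds hold together with $\mathbf P$-probability greater than $1-\eta$. By Fubini's theorem, some realization of $\xi$ satisfies both inequalities of the theorem.

Finally, the model $\{f_0,\dots,f_M\}$ is admissible once $V_n\ge M+1$. For such $n$, every criterion has risk at least $(1-\eta)(1-A_q(w)-\eta)$. Let $\eta\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:inv}}

Let $\Ccal$ be the set of all $g\circ\sigma$, with $\sigma$ a measure-preserving Borel bijection. Let $f$ have profile $q$, and fix $\gamma>1$. The bands $\{\gamma^i<f\le\gamma^{i+1}\}$ and $\{\gamma^i<g\le\gamma^{i+1}\}$ have the same finite measure. Keep finitely many bands of positive measure, carrying probability at least $1-t$. The two complements have infinite measure.

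By the isomorphism theorem for nonatomic standard measure spaces, some $\sigma$ maps each retained band of $f$ onto the corresponding band of $g$. Then $\|g\circ\sigma-f\|_1\le\gamma-1+2t$. So Theorem~\ref{thm:lower} applies to $\Ccal$, and it produces a model with $f_0=g\circ\sigma$ for some $\sigma$. Replace each $f_j$ by $f_j\circ\sigma^{-1}$ and each $X_i$ by $\sigma X_i$. The affinities and the values of the criterion are unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

Let $a=A_\Qcal(w')$. Choose $q_k\in\Qcal$ with $\int b_{q_k}\to a$, taking $q_k=q^*$ if a minimizer exists. Geometric convexity gives $\int\sqrt{b_{q_k}b_{q_l}}\ge a$, so
\[
\int\big(\sqrt{b_{q_k}}-\sqrt{b_{q_l}}\big)^2\le\int b_{q_k}+\int b_{q_l}-2a\to0 .
\]
A subsequence of $b_{q_k}$ therefore converges almost everywhere to some $b$ with $0\le b\le1$ and $\int b=a$.

For $q\in\Qcal$ and $0<t<1$, geometric convexity and dominated convergence give $\int b^{1-t}b_q^t\ge a$. Equivalently,
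\[
\int_{\{b>0\}}b\,\frac{(b_q/b)^t-1}{t}\ge0 .
\]
The integrand is at most $b_q-b$, and it decreases to $b\log(b_q/b)$ as $t\downarrow0$. Monotone convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $g\in\Scal(q)$ with $q\in\Qcal$, and let $a=A_\Qcal(w')$. We first show that $\rho(f,g)\ge a$, and may assume $a>0$. For $0<s<1-w'$, let $F(s)$ and $F_0(s)$ be the values of $f_{Q_n}$ and $g_{Q_n}$ at $\epsilon+\delta+(1-\epsilon)s$. By \eqref{eq:quant},
\[
F(s)\le f_G(s),\qquad F_0(s)\ge q_g(s+w')=b_q(s)^2q_g(s)>0 .
\]
Both $F$ and $F_0$ take finitely many values, and the hypothesis on $f$ says that $\int b\log(F/F_0)\ge0$. Apply \eqref{eq:HL}, then Jensen's inequality for the probability density $b/a$, and then Proposition~\ref{prop:weights}. This gives
\[
\rho(f,g)\ge\int_0^{1-w'}b_q\sqrt{F/F_0}
\ge a\exp\bigg\{\frac1a\int_{\{b>0\}}b\Big(\log\frac{b_q}b+\frac12\log\frac F{F_0}\Big)\bigg\}\ge a .
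\]

It remains to compare $w'$ with $w$. Let $u=\sqrt q$ for any profile $q$, and let $t=w'-w$. Then
\[
A_q(w)-A_q(w')=\int_0^{1-w}\frac{u(s+w)-u(s+w')}{u(s)}\,ds .
\]
The intervals $((j-1)w,jw]$ with $j\ge1$ and $jw<1$ cover $(0,1-w)$, and there are fewer than $1/w$ of them. On the $j$th interval the denominator is at least $u(jw)$. The numerator integrates there to at most
\[
\int_{jw}^\infty\big(u(r)-u(r+t)\big)\,dr\le t\,u(jw).
\]
Hence $A_q(w)-A_q(w')\le t/w=2\delta/\epsilon$ for every $q$, which proves the first assertion.

Taking $\delta=\delta_n$ gives $\limsup_nR_n(H^b;\Scal(\Qcal),\epsilon)\le1-A_\Qcal(w)$. Theorem~\ref{thm:lower}, applied to each $q\in\Qcal$, gives the matching lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:lc}}

Let $\Qcal$ consist of the profiles that satisfy
\begin{equation}\label{eq:disp}
\log q(s)-\log q(s')\le\Gamma_d^{-1}(s')-\Gamma_d^{-1}(s),\qquad0<s<s'<1 .
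\end{equation}
This family is geometrically convex, and $q^{(d)}$ minimizes $A_q$ over it at every argument. The product of $d$ standard exponential densities has profile $q^{(d)}$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to prove \eqref{eq:disp} for every log-concave $g$. The extremal role of the gamma law for $-\log g(X)$ is familiar from \citet{fmw}. We verify the form that we need.

Let $F$ be the distribution function of $\log(\|g\|_\infty/g(X))$ under $G$. By the Brunn--Minkowski inequality, $r(y)=\mu\{g\ge e^{-y}\|g\|_\infty\}^{1/d}$ is concave and nondecreasing on $(0,\infty)$. We have
\[
F(y)=\|g\|_\infty\Big(e^{-y}r(y)^d+\int_0^ye^{-t}r(t)^d\,dt\Big),\qquad
1-F(y)=\|g\|_\infty\int_y^\infty e^{-t}(r^d)'(t)\,dt .
\]
Take $y>0$ at which $r$ is differentiable and $F(y)<1$. Then $r'(y)>0$. Put $u=r(y)/r'(y)$. Concavity gives $r(t)\le r'(y)(t-y+u)$ for $t>0$, so $u\ge y$. It also gives $r'(t)\le r'(y)$ for almost all $t>y$. With $C=d!\,\|g\|_\infty r'(y)^de^{u-y}$, these bounds yield
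\[
F'(y)=C\,\Gamma_d'(u),\qquad F(y)\le C\,\Gamma_d(u),\qquad1-F(y)\le C\,(1-\Gamma_d(u)).
\]
Let $v=\Gamma_d^{-1}(F(y))$. Both $\Gamma_d$ and $1-\Gamma_d$ are log-concave. If $v\ge u$, then
\[
\frac{\Gamma_d'(v)}{\Gamma_d(v)}\le\frac{\Gamma_d'(u)}{\Gamma_d(u)}\le\frac{F'(y)}{F(y)} .
\]
If $v\le u$, the same chain holds with survival functions in the denominators. In both cases $\Gamma_d'(v)\le F'(y)$.

Thus the locally Lipschitz function $\Gamma_d^{-1}\circ F$ has derivative at least one almost everywhere on $\{y>0:F(y)<1\}$. Any two points strictly between the $s$- and $s'$-quantiles of $F$ are therefore at most $\Gamma_d^{-1}(s')-\Gamma_d^{-1}(s)$ apart. This is \eqref{eq:disp}. \qed

\subsection{Proof of Theorem~\ref{thm:bp}}

Suppose that $\epsilon^*<\epsilon<1/2$, so that $w>\kappa$. Let $q(s)=\exp\{-L(s-\kappa)_+\}$. A density $f$ with this profile has a version bounded by one, and $\int f^{1+\alpha}=\int_0^1q^\alpha\ge\kappa$. That version belongs to $\mathcal P_{\alpha,\kappa}$. Also $A_q(w)\le e^{-L(w-\kappa)/2}$. Applying Theorem~\ref{thm:lower} and letting $L\to\infty$ gives $R_n(\mathcal P_{\alpha,\kappa},\epsilon)\to1$. This proves the first assertion.

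Now let $\epsilon<\epsilon'<\epsilon^*$, let $\Fcal\subset\mathcal P_{\alpha,\kappa}$, and work on $\Ecal(\delta)$ with $\delta\le\kappa(\epsilon'-\epsilon)$. Write
\[
M_f=\int f^{1+\alpha},\qquad m_f=\sup f^\alpha,\qquad u_f=\int f^\alpha\,dQ_n .
\]
Integration over level sets gives $|u_f-\int f^\alpha dQ|\le\delta m_f$. Therefore
\begin{equation}\label{eq:uf}
u_g\ge(1-\epsilon')M_g,\qquad u_f\le\int f^\alpha\,dG+\epsilon'm_f .
\end{equation}
Put $\phi=\phi^*$ and $c=1-\epsilon^*$. Then $c^\phi=\alpha/(1+\alpha)$ and $c\kappa=\epsilon^*$, so $\alpha H_n^{\alpha,\phi}(f;X)=(cM_f)^\phi-u_f^\phi$. If $H_n^{\alpha,\phi}(f;X)\le H_n^{\alpha,\phi}(g;X)$, then
\[
u_f^\phi\ge(cM_f)^\phi+(c'M_g)^\phi,\qquad c'=\big((1-\epsilon')^\phi-c^\phi\big)^{1/\phi}>0 .
\]
It follows that $u_f\ge\epsilon^*m_f$ and $m_f\ge u_f\ge c'\kappa m_g$.

Put $\theta=(\epsilon^*-\epsilon')/2$. By \eqref{eq:uf}, $\int f^\alpha dG\ge2\theta m_f$, so $G(f^\alpha\ge\theta m_f)\ge\theta$. On this set $f^\alpha\ge\theta c'\kappa\,g^\alpha$. Hence
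\[
\rho(f,g)\ge\theta\,(\theta c'\kappa)^{1/(2\alpha)}>0 .
\]
The bound does not depend on $\Fcal$, $g$ or $K$. So $\limsup_nR_n(H^{\alpha,\phi^*};\mathcal P_{\alpha,\kappa},\epsilon)<1$ for every $\epsilon<\epsilon^*$. \qed

\subsection{Proof of Proposition~\ref{prop:lambda}}

Let $\psi_1(x)=\log q(e^x)$ and $\psi_2(x)=-\log q(1-e^x)$ for $x<0$. Extend both by $-\infty$ on $[0,\infty)$, so that they remain concave. The substitution $v=a+(1-a)s$ gives $(1-a)J(a,b)=\int_0^1y_a(v)z_b(v)\,dv$, where
\[
y_a(v)=\exp\Big\{\tfrac12\psi_2\Big(\log\frac{1-v}{1-a}\Big)\Big\},\qquad
z_b(v)=\exp\Big\{\tfrac12\psi_1\Big(\log\frac v{1-b}\Big)\Big\}.
\]
For $a<a'$, $b<b'$ and $v<v'$, concavity gives
\[
y_a(v)y_{a'}(v')-y_a(v')y_{a'}(v)\ge0,\qquad z_b(v)z_{b'}(v')-z_b(v')z_{b'}(v)\le0 .
\]
Multiply these determinants and integrate over $v<v'$. The result is
\[
J(a,b)J(a',b')\le J(a,b')J(a',b).
\]
Removing inversions one at a time now shows that, for any $a_1,\dots,a_r$, the identity minimizes $\prod_iJ(a_i,a_{\sigma(i)})$ over permutations $\sigma$.

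Put $k(a,b)=\log J(a,b)-\log J(b,b)$. We have shown that the sum of $k$ around any finite cycle is nonnegative. Define
\[
\log\lambda(b)=\inf\Big\{\sum_{i=1}^rk(a_{i-1},a_i):\ r\ge1,\ a_0=0,\ a_r=b,\ a_i\in[0,1/2)\Big\}.
\]
The infimum lies between $-k(b,0)$ and $k(0,b)$. It is therefore finite, and it is zero at $b=0$. Appending one step to a chain gives $\log\lambda(b)\le\log\lambda(a)+k(a,b)$, which is \eqref{eq:lambda}. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Write $q_g=cq$ and $W(f)=W_{\delta_n}(f,Q_n)$, and work on $\Ecal(\delta_n)$. A concave function lies below its supporting lines. So (B) and monotonicity give $|\log q(s)|\le C\{1+|\log(s(1-s))|\}$. In particular, $\log q\in L^2(0,1)$ and $\ell_n$ is well defined.

\medskip\noindent\textbf{Part 1.}
Take $a=\epsilon$ in the definition of $W$. Lemma~\ref{lem:quant} gives
\begin{equation}\label{eq:Wup}
W(f)\le\sqrt c\,\lambda(\epsilon)\,\rho(f,g),\qquad f\in\Fcal .
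\end{equation}
By the second inequality in \eqref{eq:quant} and by \eqref{eq:lambda},
\[
W(g)\ge\sqrt c\,\inf_a\lambda(a)J_{2\delta_n}(a,\epsilon)\ge\sqrt c\,\omega_\epsilon(2\delta_n)\,\lambda(\epsilon)\,A_q(w).
\]
If $H_n^*(f;X)\le H_n^*(g;X)$, then $T_n(f)\ge T_n(g)-2r_n$, that is, $W(f)\ge e^{-r_n}W(g)$. These three inequalities give the affinity bound. The convergence of the risk follows, using Theorem~\ref{thm:lower} when $\epsilon>0$ and $A_q(0)=1$ when $\epsilon=0$.

\medskip\noindent\textbf{Part 2.}
Let $\epsilon=0$. By \eqref{eq:Wup}, $T_n(f)\le\log c$ for all $f\in\Fcal$. Since $\log q\in L^2$, the assumption on the likelihood ratio gives
\begin{equation}\label{eq:ell}
\ell_n(\tilde f)=\ell_n(g)+O_\prob(n^{-1})=\log c+O_\prob(n^{-1/2}).
\end{equation}
Put $\tau=n^{-1/4}$. Then
\[
G\big(\tilde f<(1-\tau)^2g\big)\le2h^2(\tilde f,g)/\tau^2=O_\prob(n^{-1/2}).
\]
Since $\delta_n\ge n^{-1/3}$, this is at most $\delta_n$ with probability tending to one. In that case $\tilde f_{Q_n}(v)\ge(1-\tau)^2c\,q(v+2\delta_n)$ for all $v>0$. Using \eqref{eq:lambda} with $b=0$, we obtain $W(\tilde f)\ge(1-\tau)\sqrt c\,\omega_0(3\delta_n)$. Hence, for large $n$,
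\[
T_n(\tilde f)+r_n\ge\log c+n^{-1/5}+2\log(1-\tau)\ge\log c+\tfrac12n^{-1/5}.
\]
Together with \eqref{eq:ell} and $r_n\ge n^{-1/5}$, this shows that with probability tending to one,
\[
\sup_{f\in\Fcal}T_n(f)-r_n<\ell_n(\tilde f)\le T_n(\tilde f)+r_n .
\]
On this event $-H_n^*(\tilde f;X)=\ell_n(\tilde f)$. Every $f\in\Fcal$ satisfies
\[
-H_n^*(f;X)\le\max\{T_n(f)-r_n,\ \ell_n(f)\}\le\ell_n(\tilde f),
\]
and equality throughout forces $\ell_n(f)=\ell_n(\tilde f)$. \qed

\end{document}
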